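# A Three-Leaf Proof that Optimal Action Extraction Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal action extraction asks for the cheapest change to an input that brings the output of a tree ensemble up to a target. Cui, Chen, He and Chen proved that this problem is NP-hard and expressed it as an integer linear program.

We give a simpler proof of the hardness theorem. If one fixed tree with three leaves is placed on every edge of a graph, once in each direction, then the number of positive votes is the size of a cut. The argument keeps every restriction in the original proof and applies to every cost function. Unless P = NP, no smaller tree can play this role, and the tree is essentially the only one of its size that can. We also prove the two correctness theorems for the integer program with a single short argument.

**Keywords:** additive tree model, random forest, counterfactual explanation, NP-hardness, maximum cut

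## 1. INTRODUCTION

Random forests and boosted trees are instances of *additive tree models* (ATMs), which predict by adding up the outputs of decision trees. A person who receives an unfavorable prediction from such a model, a rejected loan applicant for example, may want to know the cheapest change that would reverse it. Cui et al. [4] call this the *optimal action extraction* (OAE) problem. Their main theorem states that it is NP-hard.

Their proof shows more than the statement. It gives hardness with zero cost, binary features, leaves labeled 0 or 1, and equal tree weights. We take this as the form of the theorem to be proved.

The original proof and the well-known 3-SAT proof [7] translate a formula into a forest, shaping each tree according to the signs of the literals in a clause. Other proofs balance two kinds of trees against each other [10], or encode part of the instance in a cost budget [8, 13]. None of these devices is needed. The size of a cut counts the adjacent pairs whose first vertex is inside a set and whose second is outside, and a tree can check this with two tests.

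This paper makes three contributions:

- We prove the hardness theorem from one fixed tree and one identity.
- We show that this tree is the smallest possible, and that the function it computes is the only possible choice at that size.
- We prove Theorems 2 and 3 of [4], which justify the integer linear program (ILP), in one short argument.

Section 2 fixes the model. Section 3 treats hardness and Section 4 the ILP. Section 5 reviews earlier work, Section 6 compares the proofs, and Section 7 concludes.

## 2. ADDITIVE TREE MODELS

An input $\mathbf{x}=(x_1,\dots,x_D)$ consists of categorical or numerical features. Each internal node of a decision tree, called a *test*, chooses a child by looking at one feature. Following these choices from the root, $\mathbf{x}$ reaches exactly one leaf, whose label is the output of the tree. An **ATM** with trees $f_1,\dots,f_T$ and weights $w_1,\dots,w_T$ computes

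$$F(\mathbf{x})=\sum_{t=1}^{T}w_t f_t(\mathbf{x}). \tag{1}$$

We call an ATM a **voting forest** if its features and leaf labels lie in $\{0,1\}$ and every weight is $1/T$. This is a random forest classifier, and $F(\mathbf{x})$ is the fraction of its trees that vote 1.

## 3. THE OPTIMAL ACTION EXTRACTION PROBLEM

### 3.1 Hardness

*Definition 1.* **The OAE problem** [4]. Given an ATM $F$, a current input $\mathbf{x}^c$, a real-valued cost function $\ell$ and a target $z$,

$$\text{minimize }\ \ell(\mathbf{x}^c,\mathbf{x})\quad\text{subject to }\ F(\mathbf{x})\ge z. \tag{2}$$

*Definition 2.* **The MAX-CUT problem.** For a simple graph $G=(V,E)$ and a set $U\subseteq V$, let

$$\operatorname{cut}(U)=\#\{(i,j): \{i,j\}\in E,\ i\in U,\ j\notin U\}.$$

Given $G$ and an integer $K$ with $1\le K\le |E|$, decide whether $\operatorname{cut}(U)\ge K$ for some $U$.

MAX-CUT is NP-complete [5], and its weighted version is on Karp's original list [9]. This is the only outside result we use.

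**THEOREM 1.** *The OAE problem is NP-hard, for every choice of cost function. It is NP-hard even to decide whether (2) has a feasible point, for voting forests with two tests per tree.*

```
          x_i
        0/   \1
       [0]    x_j
            0/   \1
           [1]   [0]
```

**Figure 1: The tree for the ordered pair $(i,j)$. It computes $x_i(1-x_j)$.**

PROOF. Given $(G,K)$, take one binary feature per vertex, so that the inputs are the indicator vectors $\mathbf{1}_U$ of the sets $U\subseteq V$. For each of the $T=2|E|$ ordered pairs $(i,j)$ of adjacent vertices, take the tree in Figure 1. It votes 1 exactly when $i\in U$ and $j\notin U$, so

$$F(\mathbf{1}_U)=\operatorname{cut}(U)/T. \tag{3}$$

With $z=K/T$ and any $\mathbf{x}^c$, problem (2) is therefore feasible if and only if $G$ has a cut of size at least $K$. The construction takes polynomial time. $\square$

### 3.2 Minimality of the tree

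The proof of Theorem 1 is complete. We now show that its tree cannot be simplified further. A *template* is a tree with binary inputs and leaves in $\{0,1\}$. A *copy* of it is obtained by substituting features for its inputs.

**PROPOSITION 1.** *Feasibility of (2) is decidable in polynomial time for each of the following classes of voting forests:*

*(a) forests with at most one test per tree;*

*(b) forests of copies of a single template with at most two tests, unless that template computes $a(1-b)$ for some naming $a,b$ of its inputs.*

PROOF. (a) Here $F$ is a constant plus a sum of functions of one feature each. It can be maximized one feature at a time.

(b) The template reads at most two inputs, so write its output as $g(a,b)$. If $g(0,0)=1$ or $g(1,1)=1$, then a constant vector wins every vote and $\max F=1$. If $g$ is identically zero, then $\max F=0$. The remaining functions are $a(1-b)$, $b(1-a)$ and exclusive or. Exclusive or needs three tests, because after either answer at the root the output still depends on the other input. $\square$

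### 3.3 Discussions

**Numerical features.** Replace each test by "$x_i\ge 1/2$" and put $U=\{i:x_i\ge 1/2\}$. Then $F(\mathbf{x})=\operatorname{cut}(U)/T$ for every real input $\mathbf{x}$, and the same proof applies.

**Majority vote.** The target can be fixed at $z=1/2$ by the usual padding with constant trees, as in [6]. Add $2(|E|-K)+1$ trees that always vote 1. There are now $4|E|-2K+1$ trees, so a majority needs $2|E|-K+1$ votes. This number is reached exactly when $\operatorname{cut}(U)\ge K$.

## 4. THE INTEGER LINEAR PROGRAMMING FORMULATION

The formulation in this section is that of Cui et al. [4]. Only the proof of its correctness differs.

### 4.1 Tree output

Let tree $t$ have leaf labels $h_{t,1},\dots,h_{t,m_t}$. Binary variables $\phi_{t,k}$ select one leaf in each tree:

$$\sum_{k=1}^{m_t}\phi_{t,k}=1\quad\text{for all }t. \tag{4}$$

### 4.2 Feature value

Divide the domain of feature $i$ into nonempty parts $P_{i,1},\dots,P_{i,n_i}$, on each of which every test of that feature has a constant outcome. The parts are the categories, or the intervals cut out by the thresholds. Binary variables $v_{i,j}$ select one part for each feature:

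$$\sum_{j=1}^{n_i}v_{i,j}=1\quad\text{for all }i. \tag{5}$$

The product of the selected parts is the *cell* of $\mathbf{v}$. Every cell is nonempty, and the cells partition the input space.

### 4.3 Decision logic

Let $\pi_{t,k}$ be the set of tests on the path to leaf $k$ of tree $t$. If $p\in\pi_{t,k}$ tests feature $i$, let $S_{k,p}$ consist of those variables $v_{i,j}$ for which $p$ sends $P_{i,j}$ toward $k$. The decision logic constraints are

$$\phi_{t,k}\le a_{t,k}\quad\text{for all }t,k,\qquad\text{where }\ a_{t,k}=\frac{1}{|\pi_{t,k}|}\sum_{p\in\pi_{t,k}}\ \sum_{v\in S_{k,p}}v. \tag{6}$$

For a tree that is a single leaf, put $a_{t,1}=1$. Parts (a) and (b) below contain Theorems 2 and 3 of [4], respectively.

**THEOREM 2.** *Let the binary vector $\mathbf{v}$ satisfy (5), and let $\mathbf{x}$ be any point of its cell.*

*(a) Every $a_{t,k}$ lies in $[0,1]$. In each tree it equals 1 at exactly one leaf, the one that $\mathbf{x}$ reaches.*

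*(b) A binary $\phi$ satisfying (4) satisfies (6) if and only if $\phi_{t,k}=\lfloor a_{t,k}\rfloor$ for all $t,k$.*

PROOF. The inner sum in (6) is 1 if test $p$, applied to $\mathbf{x}$, points toward $k$, and it is 0 otherwise. So $a_{t,k}$ is the fraction of the tests on the path to $k$ that point toward $k$, which gives (a).

Since $\phi$ is integral, (6) says that $\phi_{t,k}\le\lfloor a_{t,k}\rfloor$. Both sides sum to 1 over $k$, by (4) and (a). Hence these inequalities all hold if and only if they are all equalities. $\square$

### 4.4 Overall formulation

Suppose that $\ell(\mathbf{x}^c,\mathbf{x})=\sum_i\ell_i(x_i^c,x_i)$ with each $\ell_i\ge0$, and let $C_{i,j}$ be the infimum of $\ell_i(x_i^c,\cdot)$ on $P_{i,j}$. The ILP, in binary variables, is

$$\text{minimize }\sum_{i,j}C_{i,j}v_{i,j}\quad\text{subject to (4), (5), (6) and }\ \sum_{t,k}w_th_{t,k}\phi_{t,k}\ge z. \tag{7}$$

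By Theorem 2, each cell admits exactly one $\phi$ satisfying (4) and (6), and for that $\phi$ the last sum in (7) is the value of $F$ on the cell. The objective is the infimum of the cost on the cell. Thus (7) is feasible exactly when (2) is, and its optimum is the infimum of the cost in (2). With half-open intervals, that infimum need not be attained in (2).

## 5. RELATED WORK

Several hardness proofs for tree ensembles start from satisfiability. Cui et al. [4] build a chain of tests for each term of a DNF formula. Kantchelian et al. [7] build a tree with three tests for each clause of a 3-SAT formula. Theirs is the simplest earlier proof we know that needs no cost function. Artelt et al. [2] use similar clause trees to prove inapproximability.

Hardness with small trees is already known. Ordyniak et al. [11] prove it for explanation problems on ensembles of constant-size trees. The closest result in tree size is that of Amadori et al. [1], who use MAX-2-SAT and its exact version to show that recognizing a maximal reason is hard with two tests per tree.

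Other proofs start from covering or packing. Mišić [10] reduces vertex cover to maximizing an ensemble, and his is the closest graph-based argument. Karlsson et al. [8] encode a hitting set problem through a budget on the number of changes. Wang et al. [13] reduce knapsack to $\ell_p$ robustness of trees with one test. By Proposition 1(a), such trees cannot give the zero-cost form of the theorem unless P = NP. The feature-by-feature decomposition behind that statement is standard and appears in [13].

Writing a cut as $\sum x_i(1-x_j)$ is classical in pseudo-Boolean optimization (see the survey [3]), as is the view of directed cuts as sums of two-literal conjunctions. In particular, our forests are among those that the construction of [4] can produce. Our observation is that this one conjunction suffices, so that the general construction can be dropped. We do not know of the reduction in print for tree ensembles, although it is elementary enough to be folklore.

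Other integer programs for ensembles appear in [7, 10, 12]. Kantchelian et al. justify theirs by following the prediction path of an input, and the proof of Theorem 2 is in the same spirit.

## 6. COMPARISON OF PROOFS

| Proof | Starting problem | Trees used | Works with zero cost |
|---|---|---|---|
| Cui et al. [4] | DNF-MAXSAT | chains that depend on the length and signs of each term | yes |
| Kantchelian et al. [7] | 3-SAT | three tests, arranged by the signs in each clause | yes |
| Mišić [10] | vertex cover | two kinds, balanced against each other | yes |
| Karlsson et al. [8] | hitting set | one per set, growing with the set | no |
| Wang et al. [13] | knapsack | one test, with item-dependent thresholds and labels | no |
| Theorem 1 | MAX-CUT | one fixed tree with two tests | yes |

**Table 1: Reductions that prove hardness for tree ensembles.**

The proof of Theorem 1 has no tree-building procedure, no cases on signs, no penalty terms and no budget. Its verification consists of (3), which restates the definition of a cut.

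Table 1 measures each proof from the standard NP-complete problem that it cites. If those textbook results were themselves unfolded back to Cook's theorem, the route through 3-SAT would be shorter than the route through MAX-CUT. The earlier reductions are also short, so the saving in length is modest. Proposition 1 shows that, unless P = NP, no further saving is possible in the size of the trees.

For the ILP, the argument in [4] uses an averaging lemma, a contradiction at the lowest common ancestor of two leaves, and a case analysis. Choosing a point of the cell first reduces all of this to the fact that an input reaches exactly one leaf, followed by a comparison of two sums.

## 7. CONCLUSIONS

Optimal action extraction is NP-hard because a voting forest can count the edges of a cut. One tree with three leaves is enough for this, whatever the cost function. Unless P = NP, every template with at most two tests that makes feasibility hard on its own computes the same function, up to the order of its inputs. The correctness of the integer program of Cui et al. follows from evaluating its constraints at a point of the selected cell.
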